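\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Vol}{\operatorname{Vol}}

\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Wide networks with biases: learning coefficient and posterior]{Wide neural networks with biases: the exact learning coefficient and the posterior of redundant neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Bayesian evidence of a neural network is governed by two numbers, its learning coefficient $\lambda$ and the multiplicity $\m$. For analytic nonlinear activations, the known exact values concern networks without biases. We treat the standard one-hidden-layer architecture, with biases, at every sufficiently large finite width $H$ and with any numbers $N$ of inputs and $M$ of outputs. We obtain the following.
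\begin{itemize}
\item A closed formula for $\lambda$. It grows like $H^{N/(N+1)}$ and is the same for the tanh, logistic, softplus and SiLU activations.
\item The multiplicity, which equals $2$ on an explicit sparse set of widths and $1$ otherwise. This determines the log evidence up to a term bounded in probability.
\item The location of the posterior, for all large widths outside a sparse set. Redundant neurons are not switched off and do not copy the neurons of the target. With $n$ samples, each has input weights of exact order $n^{-1/(2K)}$, for an explicit integer $K\asymp H^{1/(N+1)}$.
\end{itemize}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context}

A network with more neurons than its target requires is a singular statistical model. Watanabe \cite{W09} showed that for such models half the number of parameters must be replaced, in the formulas for the evidence and the Bayes generalization error, by the learning coefficient $\lambda$. This number enters model selection \cite{DP} and is used to measure the complexity of trained networks \cite{Lau}.

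Computing $\lambda$ for networks with one hidden layer is a long-standing problem \cite{W01,A19,Kur}, and its dependence on the size of the network is described as unknown in \cite{W26}. The exact results available for analytic nonlinear activations omit the biases, which reduces the problem to a polynomial one.

\subsection{Summary}

We solve the problem for wide networks with biases, and use the solution to describe the posterior.

\subsubsection{The evidence}

One has to estimate the volume of the parameters whose network is within $\e$ of the target. A lower bound comes from making the input weights of the redundant neurons small. The difficulty is to show that no other configuration occupies more volume.

Under a product measure the network is a sum of independent neurons, so its characteristic function factorizes. This bounds the volume by a moment of the measure of a random sublevel set in the parameter space of \emph{one} neuron. We show that the moment is controlled by sets which fill an ellipsoid centred at the origin in the input weights, with the bias left free. With biases, the Taylor coefficients $\sigma^{(|\alpha|)}(c)\,b^\alpha$ of a neuron do not span an algebra, and the sublevel set can move with the bias $c$. We control this motion through the sign changes of the sequence $k\mapsto\sigma^{(k)}(c)\sigma^{(k+1)}(c)$.

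\subsubsection{The posterior}

Our estimates lose only constant factors, and they allow one neuron to be constrained while the others are free. This is what gives the multiplicity and the size of each redundant neuron under the posterior.

\subsection{Main results}

We consider the networks
\begin{equation}\label{eq:net}
f_w(x)=d+\sum_{\nu=1}^H a_\nu\,\sigma(b_\nu\cdot x+c_\nu),\qquad d,a_\nu\in\R^M,\quad b_\nu\in\R^N,\quad c_\nu\in\R .
\end{equation}
The parameter $w$ ranges over the cube $W$ in which every coordinate lies in $[-R,R]$, where $R\ge1$, and the prior has a smooth positive density on $W$. The input law $q$ has compact support with nonempty interior, and $\|\cdot\|$ is the norm of $L^2(q)$. The target
\[
f^*(x)=d^*+\sum_{i=1}^r a_i^*\,\sigma(b_i^*\cdot x+c_i^*)
\]
has $r\ge0$ neurons and parameters in $(-R,R)$. We assume that $a_i^*\ne0$, that $b_i^*\neq0$, and that the pairs $(b_i^*,c_i^*)$ are distinct up to sign. We observe $n$ independent pairs $(x,f^*(x)+\text{noise})$, with $x\sim q$ and independent standard Gaussian noise.

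\subsubsection{The evidence}

The learning coefficient and its multiplicity are characterized \cite{W09} by
\begin{equation}\label{eq:def}
\Vol(\e):=\big|\{w\in W:\|f_w-f^*\|\le\e\}\big|\asymp\e^{2\lambda}\big(\log\tfrac1\e\big)^{\m-1}\qquad(\e\to0),
\end{equation}
where $|\cdot|$ applied to a set is Lebesgue measure. Let $F_n$ be minus the logarithm of the ratio of the evidence to the likelihood of the target. Then \cite[Chapter 6]{W09}
\[
F_n=\lambda\log n-(\m-1)\log\log n+O_p(1),
\]
and the expected Bayes generalization error is $\lambda/n+o(1/n)$. Define
\[
D_K=\binom{N+K}{N},\qquad S_K=\binom{N+K}{N+1},\qquad
\psi(t)=\min_{K=1,2,\dots}\Big\{\frac tK+\frac{MD_K}{N(N+1)}\Big\}.
\]
We call the integers $MS_K$ \emph{breakpoints}, and we write
\[
h=H-r,\qquad h_j=h+N+1-2j\quad(1\le j\le N),\qquad \Psi=\sum_{j=1}^N\psi(h_j).
\]

\begin{mainthm}\label{thm:A}
Let $\sigma$ be the tanh, logistic, softplus or SiLU activation. If $r=0$, it may also be erf, GELU, arctan or sine. There is $h_0=h_0(M,N,\sigma,R)$ such that, for every target as above and every width with $H-r\ge h_0$,
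\[
\lambda=\frac{r(M+N+1)}2+\frac12\sum_{j=1}^N\psi(H-r+N+1-2j).
\]
Moreover, $\m=2$ if one of $h_1,\dots,h_N$ is a breakpoint, and $\m=1$ otherwise.
\end{mainthm}

\begin{example}
For $M=N=1$ we get $2\lambda=3r+\min_K\{(H-r)/K+(K+1)/2\}$, and $\m=2$ exactly when $H-r$ is a triangular number.
\end{example}

\begin{remark}
Call $h$ \emph{regular} if it is at distance at least $N$ from every breakpoint. The regular integers have density one. If $h$ is regular and $MS_{K-1}<h<MS_K$, then
\[
\Psi=N\psi(h)=\frac{Nh}K+\frac{MD_K}{N+1}.
\]
If a breakpoint is at distance at most $N-2$ from $h$, then $\Psi<N\psi(h)$. In all cases
\begin{equation}\label{eq:growth}
\Psi\sim(N+1)\Big(\frac M{(N+1)!}\Big)^{\frac1{N+1}}h^{\frac N{N+1}}\qquad(h\to\infty).
\end{equation}
\end{remark}

\subsubsection{The posterior}

Each of the activations above satisfies $\sigma(-z)=\varsigma\sigma(z)+(\text{an affine function})$ for a sign $\varsigma$. We call $(\varsigma a,-b,-c)$ the \emph{mirror image} of the neuron $(a,b,c)$.

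\begin{mainthm}\label{thm:B}
In the setting of Theorem \ref{thm:A}, let $h$ be regular, with $MS_{K-1}<h<MS_K$, and let $T_n\to\infty$. The posterior probability of the following event tends to $1$ in probability as $n\to\infty$. After a reordering of the neurons:
\begin{enumerate}
\item[(i)] for $\nu\le r$, the $\nu$-th neuron is within $T_n/\sqrt n$ of the $\nu$-th target neuron or of its mirror image;
\item[(ii)] for every $\nu>r$,
\[
T_n^{-1}n^{-\frac1{2K}}\le|b_\nu|\le T_n\,n^{-\frac1{2K}}\qquad\text{and}\qquad|a_\nu|\ge T_n^{-1}.
\]
\end{enumerate}
\end{mainthm}

By Taylor's formula, the redundant neurons therefore add up to a polynomial of degree at most $K$, with an error $o_p(n^{-1/2})$.

\begin{remark}
We do not compute $h_0$, and the value that the proof would give is very large. Widths below it remain open. The limit $n\to\infty$ is taken at fixed $H$.
\end{remark}

\subsection{Related works}

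Watanabe \cite{W01} gave upper bounds on $\lambda$ for redundant networks. For tanh networks without biases, the exact value was found by Aoyagi and Watanabe \cite{AW05a} when $M=N=1$ and by Aoyagi \cite{A09} when $N=1$. For several inputs, \cite{A13,A19} give upper bounds, and exact values for very few neurons. These works resolve the so-called Vandermonde matrix-type singularities by blow-ups.

Kurumadani \cite{Kur} extends the upper bounds to other analytic activations, again without biases. His bounds depend on which Taylor coefficients of $\sigma$ vanish at the origin. Theorem \ref{thm:A} shows that, for the activations considered here, biases remove this dependence. Watanabe \cite{W26} bounds $\lambda$ from above for large $H$ and general $M,N$. Linear networks are solved in \cite{AW05b}; see \cite{A25} for linear networks with biases and for ReLU units. We know of no earlier exact value for wide networks with biases and an analytic nonlinear activation, even when $M=N=1$.

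Our lower bound on the volume uses the small input weights of \cite{W01,A13,Kur,W26}, with the singular values of the weight matrix allowed to have different orders. The main new part is the matching upper bound. Theorem \ref{thm:B} can be compared with the study of overfitted mixtures by Rousseau and Mengersen \cite{RM}, where redundant components are emptied or merged.

Several tools are borrowed. Carvalho, Costa, Mour\~ao and Oliveira \cite{CCMO} write the characteristic function of a shallow network as a power of that of one neuron, and invert it to obtain Edgeworth corrections to the Gaussian limit. Lemma \ref{lem:fourier} uses this factorization at high frequencies. Moments of polynomial sublevel sets, and the rigidity of such sets, are used by Basu, Guo, Zhang and Zorin-Kranich \cite{BGZZ} for Tarry's problem. Estimating determinants through leading monomials goes back to Zaharjuta \cite{Zah}. Our trees are a form of Christ's refinements \cite{Chr}, and the rescaling in Proposition \ref{prop:moment} is a variant of Wolff's two-ends reduction \cite{Wol}.

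\section{From the network to a single neuron}

\subsection{The activations to be considered}

We prove Theorems \ref{thm:A} and \ref{thm:B} for every non-polynomial real analytic $\sigma:\R\to\R$ with the following properties. The third is needed only when $r\ge1$.

\begin{enumerate}
\item[(A1)] There is $\mu$ such that, for every $k\geq0$, the zeros of $\sigma^{(k)}$ in $[-R,R]$ have multiplicity at most $\mu$.
\item[(A2)] There is $\Lambda$ such that, for every $c\in[-R,R]$ and $m\ge0$, the numbers $\sigma^{(k)}(c)\sigma^{(k+1)}(c)$ with $m\le k<m+\Lambda$ are neither all positive nor all negative.
\item[(A3)] $\sigma(-z)-\varsigma\sigma(z)$ is affine for a sign $\varsigma$. If finitely many pairs $(b_i,c_i)$ with $b_i\ne0$ are distinct up to sign, then $1$ and the functions $\sigma^{(k)}(b_i\cdot x+c_i)$, $k\ge0$, are linearly independent over the polynomials in $x$.
\end{enumerate}
They are verified for the listed activations in Appendix \ref{app:act}.

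We write $X\lesssim Y$ for $X\le CY$, where $C$ may depend on the model, the target and the degrees involved, but not on $\e$ or on the variable sets, polynomials and small parameters under discussion. The closed unit ball of $\R^N$ is $B$. We use three classical facts.

\begin{enumerate}
\item[(F1)] (Remez inequality, \cite{BG}.) If $P$ is a polynomial of degree at most $k$ and $E$ is a subset of positive measure of a convex body $Q\subset\R^l$, then $\sup_Q|P|\le(4l|Q|/|E|)^k\sup_E|P|$. In particular $|\{x\in Q:|P(x)|\le\e\}|\lesssim\e^{1/k}$ for fixed $P\ne0$.
\item[(F2)] (P\'olya.) If $P(x)=\gamma x^k+\text{lower terms}$ and $T\subset\R$ has positive measure, then $\sup_T|P|\ge|\gamma|(|T|/4)^k$.
\item[(F3)] Under Lebesgue measure on $N\times l$ matrices, $l\ge N$, the singular values $s_1\ge\dots\ge s_N$ have density proportional to $\prod_js_j^{l-N}\prod_{i<j}(s_i^2-s_j^2)$.
\end{enumerate}

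\subsection{Factorizing the characteristic function}

\begin{lemma}\label{lem:fourier}
Let $\Theta_1,\dots,\Theta_m$ be bounded Borel sets, let $\phi$ be a continuous map from a Euclidean space containing them to $\R^D$, and let $R_\nu>0$. For every $y\in\R^{M\times D}$, the set of $(a_\nu,\theta_\nu)_{\nu\le m}$ with
\[
|a_\nu|_\infty\le R_\nu,\qquad\theta_\nu\in\Theta_\nu,\qquad\Big|\sum_\nu a_\nu\phi(\theta_\nu)^{\top}-y\Big|_\infty\le\e
\]
has measure at most
\[
C(m,M,D)\int_{[-1,1]^{M\times D}}\ \prod_{\nu=1}^mR_\nu^M\,\big|\{\theta\in\Theta_\nu:|g\phi(\theta)|_\infty\le\e/R_\nu\}\big|\,dg .
\]
\end{lemma}

\begin{proof}
The Fej\'er kernel $\chi(t)=\int_{-1}^1(1-|s|)e^{ist}ds$ is nonnegative and integrable, and $\chi\ge1/2$ on $[-1,1]$. Bound the indicator of each constraint $|t|\le\e$ by $2\chi(t/\e)$, and insert the integral defining $\chi$. Its variables form the matrix $g$. Bound the indicator of each constraint $|a|\le R_\nu$ by $2\chi(a/R_\nu)$. For fixed $g$, the integral over the parameters is a phase times a product over the neurons. In the $\nu$-th factor, the integral over a coordinate $a$ of $a_\nu$ is
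\[
\int\chi(a/R_\nu)e^{ia\xi}da=2\pi R_\nu(1-R_\nu|\xi|)_+,
\]
where $\xi$ is the corresponding coordinate of $g\phi(\theta_\nu)/\e$. Taking absolute values gives the claim.
\end{proof}

From now on $K$ is defined by $MS_{K-1}<h\le MS_K$, and we put $J=K+1$, $D=D_J$ and $S=S_J$. We take $h_0$ so large that $K\ge2N+2$. We mainly apply Lemma \ref{lem:fourier} to the derivatives of a neuron at $x=0$,
\begin{equation}\label{eq:features}
\phi_\alpha(b,c)=\sigma^{(|\alpha|)}(c)\,b^\alpha,\qquad\alpha\in\mathbb N_0^N,\quad|\alpha|\le J.
\end{equation}
For these we write
\[
\Omega_g=\{\theta\in[-R,R]^{N+1}:|g\phi(\theta)|_\infty\le\e\},\qquad I_m(\e)=\int_{[-1,1]^{M\times D}}|\Omega_g|^m\,dg .
\]

\subsection{The contribution of an ellipsoid}

There are $D_l$ multi-indices with $|\alpha|\le l$, and $\sum_{|\alpha|\le l}\alpha_j=S_l=lD_l/(N+1)$ for each $j$. Also $S_l-S_{l-1}=l(D_l-D_{l-1})/N\ge l$. It follows that $\psi$ is the concave piecewise linear function with
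\[
\psi(MS_l)=MD_l/N\qquad\text{and slope $1/l$ on }[MS_{l-1},MS_l].
\]
The interval $[h-N,h+N]$ lies in $(MS_{K-2},MS_{K+1})$ and contains at most one breakpoint. Let $\beta_j^+\le\beta_j^-$ be the right and left slopes of $\psi$ at $h_j$. An ellipsoid with semi-axes $s\in(0,\infty)^N$ will contribute to $I_h(\e)$ the amount
\[
\mathcal E(s)=\prod_{j=1}^Ns_j^{h_j}\prod_{|\alpha|\le J}\min\{1,\e/s^\alpha\}^M .
\]

\begin{lemma}\label{lem:model}
For all $\e>0$ and $s\in(0,\infty)^N$,
\[
\mathcal E(s)\le\e^\Psi\prod_{j=1}^N\min\big\{1,\ \e^{\beta_j^+}/s_j,\ s_j/\e^{\beta_j^-}\big\}.
\]
\end{lemma}

\begin{proof}
Let $k\in[h-N,h+N]^N$. We construct weights $z_\alpha\in[0,1]$, $|\alpha|\le J$, with
\begin{equation}\label{eq:weights}
M\sum_\alpha z_\alpha\alpha=k,\qquad M\sum_\alpha z_\alpha=\sum_j\psi(k_j).
\end{equation}

Suppose first that a breakpoint $MS_l$ lies between $\min k_j$ and $\max k_j$. Then $l\in\{K-1,K\}$ and $|k_j-MS_l|\le2N\le Ml$. Start from the indicator of $\{|\alpha|\le l\}$. For each $j$, if $k_j\ge MS_l$, raise the weight of $(l+1)e_j$ by $(k_j-MS_l)/(M(l+1))$. Otherwise lower the weight of $le_j$ by $(MS_l-k_j)/(Ml)$. Both identities hold.

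In the remaining case all $k_j$ lie in one interval $[MS_{l-1},MS_l]$, with $K-1\le l\le J$. Let $u=\min\{\min_jk_j,\,MS_l-Ml\}$. Give weight $1$ to $|\alpha|<l$ and weight $0$ to $|\alpha|>l$. Give the multi-indices of degree $l$ other than the $le_j$ a common weight, chosen so that each coordinate of $M\sum z_\alpha\alpha$ so far equals $u$. This is possible because $MS_{l-1}\le u\le MS_l-Ml$. Finally give $le_j$ the weight $(k_j-u)/(Ml)\in[0,1]$. The first identity holds, and the second follows by summing its coordinates.

Since $\min\{1,t\}\le t^z$ for $z\in[0,1]$, \eqref{eq:weights} gives $\mathcal E(s)\le\prod_j\e^{\psi(k_j)}s_j^{h_j-k_j}$. Choose each $k_j$ optimally in $\{h_j-1,h_j,h_j+1\}$, and recall that the breakpoints are integers.
\end{proof}

\section{The geometry of sublevel sets}

\subsection{Determinants, leading terms and trees}

Given bounded functions $e_1,\dots,e_D$ on a set $U$, let
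\[
V(y_1,\dots,y_D)=\det\big(e_k(y_i)\big)_{i,k},\qquad\cV(U)=\sup_{U^D}|V|.
\]

\begin{lemma}\label{lem:tri}
If every function $F=e_k+\sum_{i<k}\gamma_ie_i$ satisfies $\sup_U|F|\ge m_k>0$, then $\cV(U)\ge\prod_km_k$.
\end{lemma}

\begin{proof}
As a function of $y_k$, the ratio of the leading principal minors of orders $k$ and $k-1$ is such an $F$. Choose the points one at a time.
\end{proof}

\begin{lemma}\label{lem:auer}
Suppose that $0<|U|<\infty$ and that the $e_k$ are linearly independent in $L^1(U)$. Let $0<\varpi\le1/2$. There are $F_1,\dots,F_D$ in their span such that $U'=\{y\in U:\max_k|F_k(y)|\le D/\varpi\}$ satisfies
\[
|U\setminus U'|\le\varpi|U|,\qquad\int_{U^D}|V|^M\gtrsim|U|^D\varpi^{DM}\,\cV(U')^M .
\]
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_D$ be independent and uniform on $U$. Take an Auerbach basis for the norm $\mathbb E|F(Y_1)|$. Thus the $F_k$ have norm one, and every $\sum\gamma_kF_k$ has norm at least $\max|\gamma_k|$. Markov's inequality gives the first claim.

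The second claim is invariant under a change of basis, so assume $e_k=F_k$. Let $V_k$ be the leading principal minor of order $k$ at the points $Y_i$. As a function of $Y_k$, it has coefficient $V_{k-1}$ on $F_k$. Hence $\mathbb E|V_k|\ge\mathbb E|V_{k-1}|$, and $\mathbb E|V|^M\ge(\mathbb E|V|)^M\ge1$. On the other hand $\cV(U')\le D!\,(D/\varpi)^D$.
\end{proof}

Let $\ell\in(0,1]^N$. We say that $E\subset\R^N$ \emph{contains an $\ell$-tree with root $T\subset\R$} if $|T|\ge\ell_1$ and, for every $b_1\in T$, the section of $E$ at $b_1$ contains an $(\ell_2,\dots,\ell_N)$-tree. For $N=1$ the second condition means $T\subset E$. The property persists when the $\ell_j$ are decreased.

\begin{lemma}\label{lem:tree}
For each $\delta>0$, every Borel set $E\subset[-1,1]^N$ of positive measure contains an $\ell$-tree with $\prod_j\ell_j\gtrsim|E|^{1+\delta}$.
\end{lemma}

\begin{proof}
The case $N=1$ is clear. In general, the fibres in the last coordinate of length less than $2^{-N}|E|$ carry at most half of $E$. Sort the others into $O(\log(2^{N+1}/|E|))$ dyadic classes. Some class, with lengths in $[\ell_N,2\ell_N]$ and base $E'\subset[-1,1]^{N-1}$, satisfies $\ell_N|E'|\gtrsim|E|/\log(2^{N+1}/|E|)$. Apply the induction hypothesis to $E'$, with $\delta/2$.
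\end{proof}

We order multi-indices lexicographically, with $\alpha_N$ most significant, and write $\alpha=(\alpha_1,\alpha')$. Let $P$ be a combination of $b^\alpha$ and earlier monomials, and let $P_{\alpha'}(b_1)$ be its coefficient of $b_2^{\alpha_2}\cdots b_N^{\alpha_N}$. If $E$ contains an $\ell$-tree with root $T$, then (F2), applied to $b_N,\dots,b_2$ in turn, gives
\begin{equation}\label{eq:lead}
\sup_E|P|\gtrsim\ell_2^{\alpha_2}\cdots\ell_N^{\alpha_N}\,\sup_T|P_{\alpha'}|.
\end{equation}
If $b^\alpha$ has coefficient one, a further application gives $\sup_E|P|\gtrsim\ell^\alpha$. For the monomials of degree at most $l$, Lemmas \ref{lem:tri} and \ref{lem:tree} therefore give
\begin{equation}\label{eq:basic}
\cV(E)\gtrsim|E|^{(1+\delta)S_l}.
\end{equation}
Ellipsoids show that the exponent $S_l$ cannot be lowered in general. Our aim is to lower it for the functions \eqref{eq:features} and for sets that are spread out.

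\subsection{Comparing two values of the bias}

For $0<v<1$, call an interval in $[-R,R]$ \emph{good} if it is at distance at least $v^2$ from all zeros of $\sigma,\dots,\sigma^{(J+1)}$ in $[-R,R]$. By (A1), each of these derivatives has constant sign and modulus $\gtrsim v^{2\mu}$ on a good interval.

\begin{lemma}\label{lem:two}
Fix $t_0>0$. Let $[c_1,c_2]$ be a good interval of length at least $v^2$, and let $T_1,T_2\subset[t_0,1]$ have measure at least $\ell>0$. Let $m+j\le J$ and
\[
P_i(x)=\sum_{k=0}^jg_k\,\sigma^{(m+k)}(c_i)\,x^k\quad(i=1,2),\qquad g_j=1.
\]
Then $\max_i\sup_{T_i}|P_i|\gtrsim v^{2+4\mu}\,\ell^{\,j-p}$, where $p=\lfloor j/(4\Lambda)\rfloor$.
\end{lemma}

\begin{proof}
If $p=0$, use (F2). Otherwise let $\omega$ be the maximum in the statement and $\vartheta=\omega\ell^{-(j-p)}$. We assume that $\vartheta\le c'v^{2+4\mu}$, with $c'$ a small constant, and derive a contradiction. Write $\sigma_k=\sigma^{(m+k)}$.

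The set $\{x\in[t_0,1]:|P_i(x)|\le\omega\}$ has boundedly many components, so it contains an interval of length $\gtrsim\ell$. Let $x_i$ be a point of this interval. By rescaling, $|P_i^{(l)}(x_i)|\lesssim\omega\ell^{-l}\le\vartheta$ for $l\le j-p$. Hence the coefficients of $P_i(x_iu)$ are within $O(\vartheta)$ of those of a polynomial of degree at most $j$ divisible by $(1-u)^{j-p+1}$. Such polynomials form a space of dimension $p$, with basis $(u\frac d{du})^l(1-u)^j$, $0\le l<p$. They are therefore the polynomials $\sum_k(-1)^k\binom jkQ(k)u^k$ with $\deg Q<p$.

Put $G_k=(-1)^kg_k/\binom jk$. We obtain polynomials $Q_1,Q_2$ of degree less than $p$ such that
\begin{equation}\label{eq:two}
G_k\,\sigma_k(c_i)=E_i(k)+O(\vartheta)\quad(0\le k\le j),\qquad E_i(t):=x_i^{-t}Q_i(t).
\end{equation}
Taking $k=j$ gives $|Q_1(j)|\gtrsim v^{2\mu}$. By Lagrange interpolation, $|Q_1(k)|\gtrsim v^{2\mu}$ for all $k\in\{0,\dots,j\}$ with fewer than $p$ exceptions. For a non-exceptional $k$, \eqref{eq:two} gives $|G_k|\gtrsim v^{2\mu}$, and $E_1(k)$ has the sign of $G_k\sigma_k(c_1)$.

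By the mean value theorem, $\sigma_k(c_2)-\sigma_k(c_1)$ has the sign of $\sigma_{k+1}(c_1)$ and modulus $\gtrsim v^{2+2\mu}$. So for small $c'$ and non-exceptional $k$, the number $E_2(k)-E_1(k)$ is nonzero and has the sign of $G_k\sigma_{k+1}(c_1)$. Thus $E_1(E_2-E_1)$ has at $k$ the sign of $\sigma_k(c_1)\sigma_{k+1}(c_1)$.

The set $\{0,\dots,j\}$ contains $4p$ disjoint blocks of $\Lambda$ consecutive integers, and more than $3p$ of them contain no exception. By (A2), the function $E_1(E_2-E_1)$ changes sign in each of these. But $E_1$ has at most $p-1$ real zeros, and by Rolle's theorem the nonzero exponential polynomial $E_2-E_1$ has at most $2p-1$. This is a contradiction.
\end{proof}

\subsection{Spread sets have large determinants}

For $U\subset\R^N\times\R$, let $U_c=\{b:(b,c)\in U\}$. We call $U$ \emph{tame} if every slice $U_c$ meets every line in a bounded number of intervals. Implicit constants may depend on this bound. For the rest of this section, $V$ and $\cV$ refer to the functions \eqref{eq:features}. A linear change $b\mapsto Lb$ multiplies $V$ by $(\det L)^S$.

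\begin{proposition}\label{prop:gain}
There are $\eta\in(0,1)$ and $J_0$, depending only on $N,\sigma,R$, such that the following holds for $J\ge J_0$ and fixed $t_0>0$. If $U\subset B\times[-R,R]$ is a tame Borel set, $v>0$, and
\begin{equation}\label{eq:spread}
|\{(b,c)\in U:|e\cdot b|>t_0\}|\ge v\qquad\text{for every unit vector }e,
\end{equation}
then $\cV(U)\gtrsim v^{(1-\eta)S}$.
\end{proposition}

\begin{proof}
We will fix constants $1/3>\kappa\ge\gamma\ge\delta>0$, in this order, and then $J_0$. They depend only on $N,\sigma,R$, as do the constants in every $O(\cdot)$ in this proof. Since $v$ is bounded and \eqref{eq:spread} persists when $v$ decreases, we may assume that $v$ is as small as we like in terms of all the fixed quantities.

\emph{Bookkeeping.} We bound the numbers $m_\alpha$ of Lemma \ref{lem:tri} from below by powers of $v$ and add the exponents. For $\tau\in[0,\infty)^N$ write $|\tau|=\sum_j\tau_j$. Then $\sum_\alpha\alpha\cdot\tau=S|\tau|$ and $JD=(N+1)S$. In particular, an error $O(1)$ in every exponent costs $O(S/J)$. For fixed $\rho\in(0,1)$ and large $J$, the number of $\alpha$ with $\alpha_j\ge(1-\rho)J$ is $D_{\lfloor\rho J\rfloor}\ge\rho^ND/2$. So a saving of $sJ$ on each such $\alpha$ saves at least $s\rho^NS$ in total.

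\emph{Choice of slices.} Let $\tilde U\subset U$ have measure at least $v/2$. The $c$ with $|\tilde U_c|\ge v/(8R)$ form a set of measure $\gtrsim v$. Apart from a set of measure $\lesssim v^2$, the interval $[-R,R]$ is covered by boundedly many good intervals. Hence there is a good interval $[c_1,c_2]$ with
\begin{equation}\label{eq:slices}
c_2-c_1\ge v^2,\qquad|\tilde U_{c_1}|,\ |\tilde U_{c_2}|\ge v^{1+\delta}.
\end{equation}
Taking $\tilde U=U$, we fix $c_0$ in a good interval such that $E=U_{c_0}$ has measure at least $v^{1+\delta}$. A \emph{slab} will mean the $v^\kappa$-neighbourhood of an affine hyperplane.

\smallskip
\emph{Case 1: no slab contains more than a quarter of $E$.}
By tameness, $|\{p\in E:p+y\notin E\}|\lesssim|y|$. Averaging over $|y|\le v^2$ shows that at least half of $E$ consists of \emph{thick} points $p$, meaning that $E$ fills at least half of the ball of radius $v^2$ about $p$. Choose thick points $p_1,\dots,p_N,p_0$ in turn, each at distance at least $v^\kappa$ from the affine span of the previous ones.

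Let $\Delta$ be the determinant with columns $(1,p_0),\dots,(1,p_N)$, and let $\xi_i(b)$ be the same determinant with $p_i$ replaced by $b$. The $\xi_i/\Delta$ are the barycentric coordinates, and $|\Delta|\ge v^{N\kappa}$. Let $E'$ be the part of $E$ outside the slab about the hyperplane through $p_1,\dots,p_N$. Then $|E'|\ge|E|/2$, and $|\xi_0|\ge v^{N\kappa}$ on $E'$. The map
\[
z=v^{(N+1)\kappa}(\xi_1,\dots,\xi_N)/\xi_0
\]
sends $E'$ injectively into $[-1,1]^N$, with Jacobian $v^{N(N+1)\kappa}|\Delta|^N|\xi_0|^{-N-1}$. So $z(E')$ contains a Borel set $Z$ of measure $v^{1+C\kappa}$, where $C=C(N)>0$.

Call a fibre of $Z$ in a coordinate direction long if its length exceeds $2|Z|^{1/N}$. In each direction the long fibres project to a set of measure at most $|Z|^{1-1/N}/2$. By the Loomis--Whitney inequality, the points whose $N$ fibres are all long fill at most half of $Z$; for $N=1$ there are none. After relabelling $p_1,\dots,p_N$, a subset of $Z$ of measure at least $|Z|/(2N)$ thus has all its fibres in the last coordinate shorter than $v^{1/N}$. By Lemma \ref{lem:tree}, it contains a tree with $\ell_j=v^{\tau_j}$, where
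\[
|\tau|\le1+O(\kappa),\qquad\tau_N\ge1/N .
\]

Consider the polynomials $Q_\alpha=\xi_0^{J-|\alpha|}\xi_1^{\alpha_1}\cdots\xi_N^{\alpha_N}$, and let $F$ be $Q_\alpha$ plus a combination of earlier ones. Dividing by $\xi_0^J$ and using the tree, we get
\[
\sup_E|F|\gtrsim v^{\alpha\cdot\tau+N\kappa J}.
\]
For a second bound, use the affine coordinates $y=(\xi_0,\dots,\xi_{N-1})$, which vanish at $p_N$. We have $Q_\alpha=y^{\tilde\alpha}(\Delta-\sum_iy_i)^{\alpha_N}$, where $\tilde\alpha=(J-|\alpha|,\alpha_1,\dots,\alpha_{N-1})$ has degree $J-\alpha_N$. An earlier $\beta$ has $|\tilde\beta|\ge|\tilde\alpha|$ and $\tilde\beta\ne\tilde\alpha$. So the coefficient of $y^{\tilde\alpha}$ in $F$ is $\Delta^{\alpha_N}$. The ball of radius $v^2$ about $p_N$ contains the set $|y|_\infty\le|\Delta|v^2/(2N)$. Since $p_N$ is thick, (F1) gives
\[
\sup_E|F|\gtrsim v^{2(J-\alpha_N)+N\kappa J}.
\]
When $\alpha_N\ge(1-\frac1{8N})J$, the second exponent is smaller than the first by at least $J/(2N)$.

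Apply Lemma \ref{lem:tri} to the $Q_\alpha$. Their coefficients are bounded, so the resulting lower bound also holds for the monomials. On the slice $c_0$, passing from the monomials to the $\phi_\alpha$ multiplies the determinant by a factor $\gtrsim v^{2\mu D}$ in modulus. Thus $\cV(U)\gtrsim v^{\zeta S}$, with
\[
\zeta=1-(2N)^{-1}(8N)^{-N}+O(\kappa)+O(1/J).
\]
We fix $\kappa$ so small that $\zeta$ is bounded away from $1$ from below for large $J$.

\smallskip
\emph{Case 2: some slab contains more than a quarter of $E$.}
After an orthogonal change of $b$, this slab is normal to the first axis and, by \eqref{eq:spread}, the set $\tilde U=U\cap\{b_1>t_0\}$ has measure at least $v/2$. Choose $c_1,c_2$ as in \eqref{eq:slices}. Apply Lemma \ref{lem:tree} to the part of $E$ in the slab, to $\tilde U_{c_1}$ and to $\tilde U_{c_2}$. After decreasing the widths, we obtain trees with widths $v^{\tau^i_j}$, for $i=0,1,2$, where
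\[
|\tau^0|=|\tau^1|=|\tau^2|=1+3\delta,\qquad\tau^0_1\ge\kappa/2 .
\]
Let $F$ be $\phi_\alpha$ plus a combination of earlier ones. Each tree gives
\begin{equation}\label{eq:each}
\sup_U|F|\gtrsim v^{\alpha\cdot\tau^i+2\mu}.
\end{equation}

Suppose first that two of these vectors, say $\tau$ and $\tilde\tau$, satisfy $\tau_j-\tilde\tau_j\ge\gamma$ for some $j$. If $\alpha_j\ge(1-\gamma/6)J$, then $\alpha\cdot(\tau-\tilde\tau)\ge\gamma J/2$. Using the better of the two bounds \eqref{eq:each} for each $\alpha$, we get $\cV(U)\gtrsim v^{\zeta S}$ with
\begin{equation}\label{eq:2a}
\zeta=1+3\delta-\tfrac\gamma2\big(\tfrac\gamma6\big)^N+O(1/J).
\end{equation}

Otherwise $\tau^i_j\le\tau_j^0+\gamma$ for all $i,j$. Apply \eqref{eq:lead} on the slices $c_1$ and $c_2$. The two polynomials in $b_1$ that appear are those of Lemma \ref{lem:two}, with $m=|\alpha'|$ and $j=\alpha_1$. The roots of the two trees lie in $[t_0,1]$ and have measure at least $v^{\tau_1^0+\gamma}$. Hence
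\[
\sup_U|F|\gtrsim v^{\,\alpha\cdot\tau^0+\gamma J-\frac\kappa2\lfloor\alpha_1/(4\Lambda)\rfloor+2+4\mu}.
\]
Summing the exponents gives $\cV(U)\gtrsim v^{\zeta S}$ with
\begin{equation}\label{eq:2b}
\zeta=1+3\delta+(N+1)\gamma-\frac\kappa{8\Lambda}+O(1/J).
\end{equation}
Fix $\gamma=\kappa/(16\Lambda(N+4))$, and then $\delta=\frac\gamma{12}(\frac\gamma6)^N$. For large $J$, both \eqref{eq:2a} and \eqref{eq:2b} are at most $1-\eta$ for a fixed $\eta>0$.
\end{proof}

\subsection{Moments of sublevel sets}

\begin{proposition}\label{prop:moment}
Let $h$ be sufficiently large. For $0\le\rho_1<\rho_2\le\infty$, let $\Theta=\{(b,c):\rho_1\le|b|\le\rho_2\}$. Then, uniformly in $\e,\rho_1,\rho_2$,
\[
\int_{[-1,1]^{M\times D}}|\Omega_g\cap\Theta|^h\,dg\lesssim\int_{\rho_1/2\le s_1\le C\rho_2}\mathcal E(s)\,\frac{ds_1}{s_1}\cdots\frac{ds_N}{s_N}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: rescaling.} Fix $g$ such that $\Omega=\Omega_g\cap\Theta$ has positive measure. This set is tame. Matrices will act on $b$ and leave $c$ unchanged. Put $\delta=\eta/2$, and choose $v_*>0$ with $v_*^\delta\le(1-2^{-\delta})/2$. Choose $t_0\le2^{-N/2-2}$ so small that the sets $\{|e\cdot b|\le t_0\}$ in $B\times[-R,R]$ have measure at most $v_*/2$.

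Start with $A=R\sqrt N\,\mathrm{Id}$ and $U=A^{-1}\Omega$, and write $v=|U|$. Suppose that $v<v_*$ and that, for some unit vector $e$, the part of $U$ where $|e\cdot b|>t_0$ has measure less than $v^{1+\delta}$. Discard that part. On the rest, $b$ lies in an ellipsoid $A'B$ with $\det A'=2^{N/2}t_0\le1/4$. Replace $A$ by $AA'$, and $U$ by the image of the rest under $A'^{-1}$.

Each such step at least doubles $v$, so the process stops. The discarded proportions add up to at most $v_*^\delta/(1-2^{-\delta})\le1/2$. Linear maps and intersections with convex sets preserve the bound in the definition of tameness. We end with a tame set $U\subset B\times[-R,R]$ of measure $v$ such that
\[
AU\subset\Omega,\qquad|\det A|\,v\ge|\Omega|/2,\qquad|U\cap\{|e\cdot b|>t_0\}|\ge c'v^{1+\delta}\quad\text{for every unit }e,
\]
where $c'>0$ is a constant. The last property gives $N$ points of $U$ whose $b$-components have determinant at least $t_0^N$ in modulus. Hence $\rho_1\le\|A\|_{\rm op}\lesssim\rho_2$.

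\emph{Step 2: the determinant.} The $\phi_\alpha$ are analytic and linearly independent, so Lemma \ref{lem:auer} applies to $U$. Take $\varpi=c'v^\delta/2$. The resulting set $U'$ is tame and satisfies \eqref{eq:spread} with $c'v^{1+\delta}/2$ in place of $v$. Proposition \ref{prop:gain} gives
\begin{equation}\label{eq:intV}
\int_{U^D}|V|^M\gtrsim v^{M(2D+(1-\eta/2)S)}\gtrsim v^h .
\end{equation}
The last step holds for large $h$, because $h>MS_{J-2}$, while $S_{J-2}/S_J\to1$ and $D_J/S_J\to0$.

For an $N\times N$ matrix $L$, let $U_{g,L}=\{(b,c):|b|\le2,\ (Lb,c)\in\Omega_g\}$. If $L=AP$ with $\|P-\mathrm{Id}\|_{\rm op}\le1/2$, then $U_{g,L}\supset P^{-1}U$. These $L$ form a set of measure $\gtrsim|\det A|^N$. So \eqref{eq:intV} yields
\begin{equation}\label{eq:pointwise}
|\Omega_g\cap\Theta|^h\lesssim\int_{\rho_1/2\le\|L\|_{\rm op}\le C\rho_2}|\det L|^{h-N}\int_{U_{g,L}^D}|V(y)|^M\,dy\,dL .
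\end{equation}

\emph{Step 3: integration in $g$.} Fix an invertible $L$ with singular values $s$, and points $y_i\in2B\times[-R,R]$ with $V(y)\neq0$. We claim that
\begin{equation}\label{eq:gvol}
\big|\{g\in[-1,1]^{M\times D}:y\in U_{g,L}^D\}\big|\lesssim|V(y)|^{-M}\prod_{|\alpha|\le J}\min\{1,\e/s^\alpha\}^M.
\end{equation}
Orthogonal changes of $b$ act on the span of the $\phi_\alpha$ by bounded matrices of determinant $\pm1$. So we may assume that $L=\operatorname{diag}(s)$, at the price of enlarging the cube. Each row $(g_\alpha)$ of $g$ then satisfies $|\sum_\alpha g_\alpha s^\alpha\phi_\alpha(y_i)|\le\e$ for all $i$.

Let $\Gamma=\{\alpha:s^\alpha>\e\}$. By Laplace expansion, some minor of $(\phi_\alpha(y_i))$ with column set $\Gamma$ has modulus $\gtrsim|V(y)|$. Given the coefficients outside $\Gamma$, those in $\Gamma$ are thus confined to a set of measure $\lesssim|V(y)|^{-1}\prod_{\alpha\in\Gamma}\e/s^\alpha$. Multiplying over the rows proves \eqref{eq:gvol}.

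Now integrate \eqref{eq:pointwise} in $g$. The powers of $V$ cancel. By (F3), the image of $|\det L|^{h-N}dL$ is at most a constant times $\prod_js_j^{h-N+2(N-j)}ds_j=\prod_js_j^{h_j-1}ds_j$. The proposition follows.
\end{proof}

From here on, $\lambda$ and $\m$ denote the values claimed in Theorem \ref{thm:A}. The $j$-th minimum in Lemma \ref{lem:model} has integral $2+(\beta_j^--\beta_j^+)\log(1/\e)$ against $ds_j/s_j$ when $\e<1$. At most one $h_j$ is a breakpoint. Therefore
\begin{equation}\label{eq:Ih}
I_h(\e)\lesssim\e^\Psi\big(\log\tfrac1\e\big)^{\m-1}\qquad(\e\le1/2).
\end{equation}
If $h$ is regular, then all $\beta_j^\pm$ equal $1/K$, and for all $\e>0$
\begin{equation}\label{eq:annulus}
\int|\Omega_g\cap\Theta|^h\,dg\lesssim\e^\Psi\min\big\{1,\ \e^{1/K}/\rho_1,\ \rho_2/\e^{1/K}\big\}.
\end{equation}

\section{The learning coefficient and its multiplicity}

We prove Theorem \ref{thm:A} by establishing the two inequalities in \eqref{eq:def}.

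\subsection{The lower bound on the volume}

Choose $l$ such that all $h_j$ lie in $(MS_{l-1},MS_{l+1})$. Place the first $r$ neurons within $\e$ of those of the target. This gives a factor $\asymp\e^{r(M+N+1)}$. Let the other $h$ neurons have arbitrary biases, and let the singular values of their $N\times h$ matrix of input weights satisfy
\begin{equation}\label{eq:region}
\e^{1/l}\le s_N,\qquad s_{j+1}\le s_j/2,\qquad s_1\le\e^{1/(l+1)}.
\end{equation}
In the basis of left singular vectors, $|b_{\nu j}|\le s_j$. On the support of $q$, Taylor's formula gives
\[
\sum_{\nu>r}a_\nu\sigma(b_\nu\cdot x+c_\nu)=\sum_{|\alpha|\le l}\frac{x^\alpha}{\alpha!}\sum_{\nu>r}a_\nu\sigma^{(|\alpha|)}(c_\nu)b_\nu^\alpha+O(\e).
\]

Fix an output coordinate. The inner sums with $1\le|\alpha|\le l$ are linear forms in the output weights, of size $\lesssim s^\alpha$, and $s^\alpha\ge\e$. Their joint range on a small fixed cube about $0$ is covered by $\lesssim\prod_\alpha s^\alpha/\e$ boxes of side $\e$. One box has a preimage of measure $\gtrsim\prod_\alpha\e/s^\alpha$. Subtracting one of its points, we obtain a set of the same measure, in the doubled cube, on which all these forms are at most $\e$ in modulus.

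Do this for each output coordinate. Then take $d$ within $\e$ of $d^*-\sum_{\nu>r}a_\nu\sigma(c_\nu)$, which is admissible if the cube is small enough. The resulting networks satisfy $\|f_w-f^*\|\le C\e$. By (F3),
\[
\Vol(C\e)\gtrsim\e^{r(M+N+1)+MD_l}\int_{\eqref{eq:region}}\prod_js_j^{h_j-MS_l}\,\frac{ds_j}{s_j}.
\]
Restrict to $s_j\asymp\e^{1/(l+1)}$ when $h_j>MS_l$, and to $s_j\asymp\e^{1/l}$ when $h_j<MS_l$. If some $h_j$ equals $MS_l$, let that $s_j$ range between the two scales, which gives a factor $\asymp\log(1/\e)$. We obtain $\Vol(\e)\gtrsim\e^{2\lambda}(\log\frac1\e)^{\m-1}$.

\subsection{Separating the neurons of the target}\label{ss:separate}

By compactness, it suffices to prove the upper bound in a neighbourhood of each $w^0\in W$ with $f_{w^0}=f^*$. Write $\theta=(b,c)$. For $1\le i\le r$, let $G_i$ be the set of $\nu$ with $\theta^0_\nu=\pm\theta_i^*$, and let $G_0$ consist of the other neurons. We describe a neuron with $\theta_\nu^0=-\theta_i^*$ by the coordinates of its mirror image. This preserves volume, and \eqref{eq:net} remains valid modulo polynomials in $x$. For $\beta\in\mathbb N_0^{N+1}$, put
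\[
u_\nu=\theta_\nu-\theta_i^*\quad(\nu\in G_i),\qquad\mathcal M_{i,\beta}=\sum_{\nu\in G_i}a_\nu u_\nu^\beta-a_i^*\mathbf 1_{\beta=0}.
\]

\begin{lemma}\label{lem:sep}
For each $\alpha,\beta$ and $i\geq1$, in a neighbourhood of $w^0$,
\[
|\partial_x^\alpha(f_w-f^*)(0)|\lesssim\|f_w-f^*\|,\qquad|\mathcal M_{i,\beta}|\lesssim\|f_w-f^*\|.
\]
\end{lemma}

\begin{proof}
Let $X(w)$ be one of the quantities on the left. If the bound fails, then $(w^0,0)$ is in the closure of the semianalytic set $\{(w,s):\|f_w-f^*\|^2<sX(w)^2\}$. The curve selection lemma \cite{Loj} says that such a point is the endpoint of an analytic arc in the set. It is therefore enough to prove the bounds along analytic arcs $w(t)$ with $w(0)=w^0$.

Expand $f_{w(t)}-f^*=\sum_lt^lF_l(x)$, and let $k\le\infty$ be the first index with $F_k\not\equiv0$. The $F_l$ are analytic on $\R^N$, and the support of $q$ has interior points. So $\|f_{w(t)}-f^*\|\asymp|t|^k$, where $t^\infty=0$. This gives the first bound.

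Let $l<k$. Since $u_\nu=O(t)$, modulo polynomials $F_l$ is a finite sum of the terms
\[
\frac{[t^l]\mathcal M_{i,\beta}}{\beta!}\;x_1^{\beta_1}\cdots x_N^{\beta_N}\,\sigma^{(|\beta|)}(b_i^*\cdot x+c_i^*)
\]
and of polynomial multiples of derivatives of $\sigma$ at $b^0_\nu\cdot x+c_\nu^0$, for $\nu\in G_0$ with $b_\nu^0\ne0$. Here $[t^l]$ is the coefficient of $t^l$. The multi-index $\beta$ is determined by $\beta_1,\dots,\beta_N$ and $|\beta|$. As $F_l\equiv0$, (A3) gives $[t^l]\mathcal M_{i,\beta}=0$. This proves the second bound.
\end{proof}

In particular $\sum_{\nu\in G_i}a_\nu^0=a_i^*\ne0$, so $G_i$ is nonempty for $i\ge1$. Let $G_0$ have $m_0$ elements and let $G_i$ have $m_i+1$, so that $m_0+\dots+m_r=h$. Fix a neighbourhood in which Lemma \ref{lem:sep} holds for $|\alpha|\le J$ and $|\beta|\le H$. Let $P_i(\e)$ be the measure of the nearby values of the neurons in $G_i$ that satisfy $|\mathcal M_{i,\beta}|_\infty\le\e$ for these $\beta$.

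Given $d$ and the neurons outside $G_0$, the first bound of Lemma \ref{lem:sep} is a constraint on the neurons in $G_0$ of the form treated in Lemma \ref{lem:fourier}. So the part of $\Vol(\e)$ in our neighbourhood is
\begin{equation}\label{eq:local}
\lesssim I_{m_0}(C\e)\prod_{i=1}^rP_i(C\e).
\end{equation}

\subsection{The upper bound on the volume}

Put $\varrho=\Psi/h$. By \eqref{eq:growth}, $\varrho\le C_1h^{-1/(N+1)}$, where $C_1=C_1(M,N)$.

\begin{lemma}\label{lem:cluster}
We have $P_i(\e)\lesssim\e^{M+N+1}$. If $h$ is large in terms of $M,N$ and $m_i\ge1$, then $P_i(\e)\lesssim\e^{M+N+1+\varrho m_i+1/8}$.
\end{lemma}

\begin{proof}
Choose an output coordinate in which $a_i^*$ is nonzero, and a neuron of $G_i$, labelled $1$, such that $a_1^0$ is nonzero in this coordinate. Given the other neurons, the moment of order $0$ confines $a_1$ to a ball of radius $O(\e)$. The moments of order $1$ then do the same for $u_1$. This proves the first claim.

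Let $m=m_i\ge1$. For this paragraph, write $a_\nu$ and $a^*$ for the chosen coordinate, $t_\nu$ for the first coordinate of $u_\nu$, and $\sum'$ for a sum over $G_i\setminus\{1\}$. Substituting the moment constraints into the identity $(a_1t_1)^2=a_1\cdot a_1t_1^2$ gives
\[
\Big({\sum}'a_\nu t_\nu\Big)^2+\Big(a^*-{\sum}'a_\nu\Big){\sum}'a_\nu t_\nu^2=O(\e).
\]
The left side is a nonzero polynomial of degree at most four in the other neurons. By (F1), $P_i(\e)\lesssim\e^{M+N+1+1/4}$. This suffices when $\varrho m\le1/8$.

Otherwise $m>1/(8\varrho)$ is large. Let $D'_k\asymp k^{N+1}$ and $S_k'\asymp k^{N+2}$ be the analogues of $D_k$ and $S_k$ in $N+1$ variables. Take the largest $k$ with $D_k'+2MS_k'\le m+1$. Let $V$ and $\Omega_g$ now refer to the monomials of degree at most $k$ on $[-1,1]^{N+1}$. Lemma \ref{lem:auer} with $\varpi=1/2$ and \eqref{eq:basic} with $\delta=1$ give
\[
|\Omega_g|^{m+1}\lesssim\int_{\Omega_g^{D_k'}}|V(y)|^M\,dy .
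\]
For fixed $y$, the $g$ with all $y_l\in\Omega_g$ form a set of measure at most $(2\e)^{MD_k'}|V(y)|^{-M}$. So Lemma \ref{lem:fourier} gives $P_i(\e)\lesssim\e^{MD_k'}$. Here $MD_k'\ge c(M,N)\,m^{(N+1)/(N+2)}$, while $\varrho m\le C_1m^{N/(N+1)}$ because $m\le h$. For large $m$ it follows that $MD_k'\ge M+N+2+\varrho m$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:A}]
If $m_0=h$, then \eqref{eq:Ih} and Lemma \ref{lem:cluster} bound \eqref{eq:local} by $C\e^{2\lambda}(\log\frac1\e)^{\m-1}$.

If $m_0<h$, H\"older's inequality gives $I_{m_0}(\e)\lesssim I_h(\e)^{m_0/h}\lesssim\e^{\varrho m_0}\log\frac1\e$. Some $m_i$ with $i\ge1$ is positive, so Lemma \ref{lem:cluster} bounds \eqref{eq:local} by
\begin{equation}\label{eq:negligible}
C\e^{2\lambda+1/8}\log\tfrac1\e .
\end{equation}
Summing over finitely many neighbourhoods completes the proof.
\end{proof}

\section{The posterior of the redundant neurons}

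Let $\cK(w)=\frac12\|f_w-f^*\|^2$, and let $n\cK_n(w)$ be the log likelihood of the target minus that of $w$. Watanabe's standard form of the likelihood ratio \cite[Main Theorem 6.1]{W09} gives random variables $\xi_n=O_p(1)$ with $|\cK_n-\cK|\le\xi_n\sqrt{\cK/n}$ on all of $W$. Hence
\[
\tfrac12n\cK-\tfrac12\xi_n^2\le n\cK_n\le\tfrac32n\cK+\tfrac12\xi_n^2 .
\]

\begin{proof}[Proof of Theorem \ref{thm:B}]
Since $h$ is regular, $\m=1$, and Theorem \ref{thm:A} gives $\int_We^{-tn\cK}\asymp n^{-\lambda}$ for fixed $t>0$. So the posterior probability of a set $X\subset W$ is at most $O_p(1)\,n^\lambda$ times
\begin{equation}\label{eq:laplace}
\int_Xe^{-n\cK/2}\,dw=\int_0^\infty\big|\{w\in X:\|f_w-f^*\|\le\e\}\big|\ \frac{n\e}2\,e^{-n\e^2/4}\,d\e .
\end{equation}
We cover the complement of the event in the theorem by finitely many sets for which \eqref{eq:laplace} is $o(n^{-\lambda})$.

Take finitely many of the neighbourhoods of Section \ref{ss:separate} covering $\{\cK=0\}$. Outside them $\cK$ is bounded below. Those with $m_0<h$ are negligible by \eqref{eq:negligible}. Consider one with $m_0=h$. Each $G_i$ with $i\ge1$ is a single neuron, which by Lemma \ref{lem:sep} is within $C\|f_w-f^*\|$ of the target neuron or its mirror image. If (i) fails, then $n\cK\gtrsim T_n^2$, and this region contributes at most $e^{-cT_n^2}\int_We^{-n\cK/4}=o(n^{-\lambda})$.

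Fix $\nu\in G_0$. Repeat the derivation of \eqref{eq:local} with a constraint on this neuron, which changes only its factor in Lemma \ref{lem:fourier}. Separate that factor by H\"older's inequality with exponents $h$ and $h/(h-1)$, and use \eqref{eq:annulus}. For all $\e,\rho>0$, the measure of the $w$ in the neighbourhood with $\|f_w-f^*\|\le\e$ is
\[
\lesssim\e^{2\lambda}\times
\begin{cases}
(\e^{1/K}/\rho)^{1/h}&\text{under the constraint }|b_\nu|\ge\rho,\\
(\rho/\e^{1/K})^{1/h}&\text{under the constraint }|b_\nu|\le\rho,\\
\rho^{M-\varrho}&\text{under the constraint }|a_\nu|\le\rho .
\end{cases}
\]
In the last line we took $R_\nu=\rho$ and used $I_h(C\e/\rho)\lesssim(\e/\rho)^\Psi$. We may assume that $\varrho\le1/2$. Insert these bounds in \eqref{eq:laplace}, with $\rho=T_nn^{-1/(2K)}$, $\rho=T_n^{-1}n^{-1/(2K)}$ and $\rho=T_n^{-1}$ respectively. Each gives $O(n^{-\lambda}T_n^{-1/h})$, which proves (ii).
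\end{proof}

\appendix

\section{Verification of the assumptions on the activation}\label{app:act}

\subsection{Zeros and sign changes}

We first show that each of the eight activations satisfies, uniformly in $|c|\le R$ as $k\to\infty$,
\begin{equation}\label{eq:osc}
\sigma^{(k)}(c)=A_k(c)\big(\cos\omega_k(c)+o(1)\big),\qquad A_k(c)>0,\qquad\omega_{k+1}(c)-\omega_k(c)\to\omega(c),
\end{equation}
with $|\sin\omega(c)|$ bounded below.

For the sine this is clear. For tanh, logistic, softplus, SiLU and arctan, the function $\sigma'$ is meromorphic, with all its poles on the imaginary axis. Let $\pm iy_0$ be the poles nearest to the real axis. Subtract their principal parts and apply Cauchy's estimates to the remainder. This gives \eqref{eq:osc} with $\omega(c)=-\arg(iy_0-c)$.

For erf, \eqref{eq:osc} is the classical asymptotic formula for Hermite polynomials on compact sets \cite[Section 8.22]{Sze}, with $\omega=\pm\pi/2$. For GELU, $\sigma^{(k)}(z)=k\varphi^{(k-2)}(z)+z\varphi^{(k-1)}(z)$, where $\varphi$ is the Gaussian density. The same formula applies, and the amplitude of the second term is $O(k^{-1/2})$ times that of the first.

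By \eqref{eq:osc}, two consecutive derivatives of high order have no common zero in $[-R,R]$. The finitely many remaining derivatives are nonzero analytic functions. This proves (A1).

For (A2), suppose that the products have one strict sign on a block of length $\Lambda$ starting at $m$. Then $\sigma^{(k)}(c)$ or $(-1)^k\sigma^{(k)}(c)$ has constant sign there. So, for some $\omega'\in\{\omega,\omega+\pi\}$ and a fixed sign, the numbers $x_l=\pm\cos(\omega_m+l\omega')$, $0\le l<\Lambda$, satisfy $x_l\ge-o(1)$ as $m\to\infty$. Summing geometric series gives
\[
\Lambda/2-C\le\sum_lx_l^2\le\sum_l|x_l|\le\sum_lx_l+o(1)\le C+o(1),
\]
with $C$ independent of $\Lambda$, $m$ and $c$. This is impossible if $\Lambda$ is large and $m\ge m_*(\Lambda)$. Replacing $\Lambda$ by $\Lambda+m_*$ proves (A2) for all $m$.

\subsection{Independence}

Let $s(z)=1/(1+e^{-z})$. The mirror identities for the first four activations follow from $s(-z)=1-s(z)$. Suppose that a finite sum $\sum_{i,k}p_{ik}(x)\sigma^{(k)}(b_i\cdot x+c_i)$ is a polynomial, where for each $i$ some polynomial $p_{ik}$ is nonzero. Restricting to a generic line, we may assume that $N=1$.

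First let $\sigma=s$, and choose $i$ with $|b_i|$ maximal. For an odd prime $p$, the point $x_p=(p\pi\sqrt{-1}-c_i)/b_i$ is a pole of $s(b_ix+c_i)$. If it is also a pole of $s(b_jx+c_j)$ with $j\ne i$, then $c_j/b_j=c_i/b_i$ and $pb_j/b_i$ is an integer. As the pairs are distinct up to sign, $0<|b_j/b_i|<1$, so this happens for at most one $p$ for each $j$.

Let $k$ be maximal with $p_{ik}\ne0$. For all large $p$, the absence of a pole at $x_p$ forces $p_{ik}(x_p)=0$. This is a contradiction.

The case $\tanh z=2s(2z)-1$ follows. For SiLU, $\sigma^{(k)}=zs^{(k)}+ks^{(k-1)}$, so a nontrivial relation for $\sigma$ is one for $s$. For softplus, $\sigma'=s$. Differentiating the relation more times than the degree of every $p_{i0}$ gives a relation for $s$, whose top coefficients are nonzero multiples of the original ones. This proves (A3) in all four cases.

\begin{thebibliography}{99}

\bibitem{A09} M. Aoyagi, \emph{Log canonical threshold of Vandermonde matrix type singularities and generalization error of a three-layered neural network in Bayesian estimation}, Int. J. Pure Appl. Math. 52 (2009).

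\bibitem{A13} M. Aoyagi, \emph{Consideration on singularities in learning theory and the learning coefficient}, Entropy 15 (2013).

\bibitem{A19} M. Aoyagi, \emph{Learning coefficient of Vandermonde matrix-type singularities in model selection}, Entropy 21 (2019).

\bibitem{A25} M. Aoyagi, \emph{Singular learning coefficients and efficiency in learning theory}, arXiv:2501.12747.

\bibitem{AW05a} M. Aoyagi and S. Watanabe, \emph{Resolution of singularities and the generalization error with Bayesian estimation for layered neural network}, IEICE Trans. J88-D-II (2005).

\bibitem{AW05b} M. Aoyagi and S. Watanabe, \emph{Stochastic complexities of reduced rank regression in Bayesian estimation}, Neural Networks 18 (2005).

\bibitem{BGZZ} S. Basu, S. Guo, R. Zhang and P. Zorin-Kranich, \emph{A stationary set method for estimating oscillatory integrals}, arXiv:2103.08844.

\bibitem{BG} Yu. Brudnyi and M. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv. 7 (1973).

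\bibitem{CCMO} L. Carvalho, J. L. Costa, J. Mour\~ao and G. Oliveira, \emph{Wide neural networks: From non-gaussian random fields at initialization to the NTK geometry of training}, arXiv:2304.03385.

\bibitem{Chr} M. Christ, \emph{Convolution, curvature, and combinatorics: a case study}, Int. Math. Res. Not. (1998).

\bibitem{DP} M. Drton and M. Plummer, \emph{A Bayesian information criterion for singular models}, J. R. Stat. Soc. B 79 (2017).

\bibitem{Kur} Y. Kurumadani, \emph{Upper bounds for local learning coefficients of three-layer neural networks}, arXiv:2603.12785.

\bibitem{Lau} E. Lau, Z. Furman, G. Wang, D. Murfet and S. Wei, \emph{The local learning coefficient: a singularity-aware complexity measure}, AISTATS (2025).

\bibitem{Loj} S. {\L}ojasiewicz, \emph{Ensembles semi-analytiques}, IHES (1965).

\bibitem{RM} J. Rousseau and K. Mengersen, \emph{Asymptotic behaviour of the posterior distribution in overfitted mixture models}, J. R. Stat. Soc. B 73 (2011).

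\bibitem{Sze} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc. (1975).

\bibitem{W01} S. Watanabe, \emph{Learning efficiency of redundant neural networks in Bayesian estimation}, IEEE Trans. Neural Networks 12 (2001).

\bibitem{W09} S. Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press (2009).

\bibitem{W26} S. Watanabe, \emph{A statistical difference between single-layer learning and hierarchical learning in wide neural networks}, arXiv:2607.23397.

\bibitem{Wol} T. Wolff, \emph{An improved bound for Kakeya type maximal functions}, Rev. Mat. Iberoamericana 11 (1995).

\bibitem{Zah} V. Zaharjuta, \emph{Transfinite diameter, Chebyshev constants, and capacity for compacta in $\mathbb C^n$}, Math. USSR Sb. 25 (1975).

\end{thebibliography}

\end{document}
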